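# Random fixed point equations beyond contractivity: how concentrated can an approximate solution be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louart, Couillet and Seddik show that the solution of $Y=\phi(Y)$ inherits the concentration of $\phi$ when $\phi$ is a contraction. We study what remains without this hypothesis. We consider self-maps of the unit ball of $\mathbb R^p$ that are $K$-Lipschitz in the unknown and $n^{-1/2}$-Lipschitz in a Gaussian vector, and we allow any randomized solution with mean residual at most $\delta$. Let $\mathcal D$ be the best observable diameter of such a solution, for the worst equation. Take $p\ge n$, with $n$ large and $\delta$ small in terms of $K$. For $K=1$, $\sqrt n\,\mathcal D$ is of order $\min(\sqrt n,1/\delta)$. For every $K>1$,
$$\log(\sqrt n\,\mathcal D)\asymp\min\Big\{\log n,\ \frac{p}{n\delta^2}\log\frac1\delta\Big\}.$$
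The lower bound comes from an equation whose approximate solutions all fluctuate. The upper bound is a version of Brouwer's theorem that produces an approximate fixed point with a concentrated law.

## Introduction

Given data $X=(x_1,\dots,x_n)\in\mathcal M_{p,n}$, the weight vector of a ridge-regularized robust regression solves an equation of the form
$$\beta=\tfrac1nXf(X^T\beta).$$
Louart, Couillet and Seddik [1] deduce the concentration of $\beta$ from a general theorem, developed in [2]. Suppose that a random map $\phi$ has observable diameter $n^{-1/2}$ for the uniform norm on balls, and is $(1-\varepsilon)$-Lipschitz on an event of high probability. Then, on that event, its fixed point has observable diameter $O(n^{-1/2})$. Contractivity is the reason why the application to softmax classification in [1] requires a large regularization.

How far can this hypothesis be relaxed? For exact solutions it cannot be relaxed at all, as a one-dimensional example shows (Section 1.2). We therefore allow a small residual, and let the solution be selected in any way, including at random and discontinuously. The question becomes whether *some* approximate solution has a concentrated law.

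### Main contributions

All statements concern self-maps of a Euclidean ball. Items 1 and 2 concern maps that are Lipschitz in the unknown and $n^{-1/2}$-Lipschitz in a Gaussian vector.

1. For every $K>1$, $p=n$ and small $\delta$, we construct a $K$-Lipschitz equation all of whose solutions with residual $\delta$ lose a factor $\exp(c\delta^{-2}\log\frac1\delta)$ in concentration, until the loss reaches a power of $n$. When $\delta\le c/\sqrt{\log n}$, they all have observable diameter of order one (Theorem 1).
2. This loss is optimal up to the constant in the exponent. In particular, for fixed $K$ and $\delta$ and for $p=O(n)$, some approximate solution always has observable diameter $O(n^{-1/2})$ (Theorem 2). For $K>1$ and small $\delta$, the condition $p=O(n)$ is necessary.
3. For linear observations, the loss is only $1/\delta$. This holds for every concentrated continuous map (Proposition 6).

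### Earlier work

Lipschitz self-maps of an infinite-dimensional ball can have no approximate fixed point [3]. In finite dimension, finding one can take exponentially many queries [4, 5]. The layered map of Section 3 adapts an idea of these works, with their path replaced by a high-dimensional sheet.

The closest probabilistic lower bounds known to us are those of Huang and Sellke [6] for spin glasses and of Montanari and Subag [7] for random polynomial equations. They exclude solutions that depend in a stable way on the data. They do not exclude solutions with a concentrated law: in the rotation-invariant model of [7], a random rotation makes any solution uniform on the sphere. Theorem 1 constrains the law itself. We know of no earlier counterpart of Theorem 2.

## 1. Setting and conclusion

### 1.1 Notations

We write $B_k$ for the closed unit ball of $\mathbb R^k$, $B=B_p$, and $P$ for the projection onto $B$. Maps on $B$ carry the uniform distance.

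We use the two notions of concentration of [1] in their Laplace transform form, which is equivalent to the tail form up to constants.

- $X\propto\mathcal E_2(\sigma)$ means that $\mathbb E e^{\lambda(f(X)-\mathbb Ef(X))}\le e^{\lambda^2\sigma^2/2}$ for all 1-Lipschitz $f$ and all $\lambda\in\mathbb R$. We call $\sigma$ an observable diameter of $X$.
- $X\in\mathbb E[X]\pm\mathcal E_2(\sigma)$ means the same for linear $f$ only.

In both cases $\operatorname{Var}f(X)\le\sigma^2$ for the functions concerned.

### 1.2 Position of the problem

Take $p=1$, $Z\sim\mathcal N(0,1)$ and $\phi(y)=P(y+\sigma Z)$. This map is 1-Lipschitz and $\phi\propto\mathcal E_2(\sigma)$. Almost surely its only fixed point is $\operatorname{sign}(Z)$, however small $\sigma$ is. This motivates the following definitions.

A **$(K,\sigma)$-equation** is a random map $\phi=\Psi(Z,\cdot)$, where $Z\sim\mathcal N(0,I_N)$ for some $N$ and $\Psi:\mathbb R^N\times B\to B$ satisfies
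$$\|\Psi(z,y)-\Psi(z',y')\|\le\sigma\|z-z'\|+K\|y-y'\|.$$
By Gaussian concentration, $\phi\propto\mathcal E_2(\sigma)$.

A **$\delta$-solution** is a random vector $Y\in B$, possibly defined on an extension of the probability space, such that $\mathbb E\|Y-\phi(Y)\|\le\delta$.

**Goal.** Estimate
$$\mathcal D=\mathcal D(p,K,\sigma,\delta)=\sup_{\phi}\ \inf\{D\ge0:\ \text{some $\delta$-solution satisfies }Y\propto\mathcal E_2(D)\},$$
where $\phi$ runs over the $(K,\sigma)$-equations in dimension $p$.

The quantity $\mathcal D$ is nondecreasing in $K$. The theorems of Brouwer and Kuratowski–Ryll-Nardzewski give a Borel choice $y^*(\phi)$ of a fixed point, so $\mathcal D\le1$ by Hoeffding's lemma. The relevant parameter is
$$m=\frac{p\sigma^2}{\delta^2}.$$
If $m\le1$, then $\mathcal D=0$, because a fixed point $y_0$ of $\mathbb E\phi$ satisfies $\mathbb E\|y_0-\phi(y_0)\|^2\le p\sigma^2$.

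### 1.3 Results

**Theorem 1.** *Set $c=2^{-27}$. Let $0<\varepsilon\le1$, $0<\delta\le c\min(\varepsilon,\sigma\sqrt p)$ and $8\le\Delta\le2^{-10}\sqrt{\varepsilon/\delta}$. There is a $(1+\varepsilon,\sigma)$-equation in dimension $p$ such that every $\delta$-solution gives probability at least $1/8$ to each of two sets at distance at least*
$$g=c\min\Big\{\frac1\Delta,\ \frac{\Delta^{cm}}{\sqrt p}\Big\}.$$
*In particular, $\mathcal D(p,1+\varepsilon,\sigma,\delta)\ge g/8$.*

**Theorem 2.** *Let $K\ge0$, $\sigma>0$, $0<\delta\le1$ and $\Lambda=32(K+2)/\delta$. Every $(K,\sigma)$-equation in dimension $p$ has a $\delta$-solution such that*
$$Y\propto\mathcal E_2\Big(\frac{\Lambda^{1+16m}}{\sqrt p}\Big).$$

**Corollary 3.** *There is a universal $n_0$, and for each $K>1$ there is $\delta_0(K)>0$, with the following property. If $\sigma=n^{-1/2}$, $p\ge n\ge n_0$ and $0<\delta\le\delta_0(K)$, then, up to universal constants,*
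$$\log(\sqrt n\,\mathcal D)\asymp\min\Big\{\log n,\ \frac{p}{n\delta^2}\log\frac1\delta\Big\}.$$
*Moreover, $\mathcal D\ge c/64$ as soon as $p\ge c^{-1}\delta^2n\log n$.*

*Proof.* Here $m=p/(n\delta^2)\ge\delta^{-2}$. For small $\delta$ we have $\Lambda\le\delta^{-2}$. Theorem 2 and $\mathcal D\le1$ then give
$$\log(\sqrt n\,\mathcal D)\le\min\{\tfrac12\log n,\ 34m\log\tfrac1\delta\}.$$

For the lower bound, apply Theorem 1 with $\varepsilon=\min(K-1,1)$. Since $n/p\ge1/m$, and $m$ is large when $\delta_0$ is small, it gives
$$\sqrt n\,\mathcal D\ge\min\{c\sqrt n/(8\Delta),\ \Delta^{cm/2}\}.$$
If $m\ge c^{-1}\log n$, the choice $\Delta=8$ gives $\mathcal D\ge c/64$. Otherwise take $\Delta=\delta^{-1/4}$, which is admissible for $\delta\le2^{-40}\varepsilon^2$. Then $\Delta\le m^{1/8}\le(c^{-1}\log n)^{1/8}$, so the first term exceeds $n^{1/4}$ for large $n$. The logarithm of the second term is $\frac c8m\log\frac1\delta$. ∎

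### 1.4 Strategy of the study

1. Treat the cases where the loss is only $1/\delta$ (Section 2).
2. Fold a ball of very large radius $R$ into $B$. Build a map with a bounded Lipschitz constant whose approximate fixed points reproduce the noise, magnified $R$ times, on this folded ball (Section 3).
3. Show by duality that the absence of a concentrated solution is witnessed by a slowly varying family of Lipschitz functions of the noise. Use this family to steer the noise away from all solutions, contradicting Brouwer's theorem (Section 4).

## 2. When $\phi$ is non-expansive, or the observations are linear

Both of our examples use the noise
$$\zeta=k^{-1/2}\big(\operatorname{erf}(Z_i/\sqrt2)\big)_{i\le k}\in B_k.$$
It is uniform on $[-k^{-1/2},k^{-1/2}]^k$ and is a $k^{-1/2}$-Lipschitz function of $Z$. For a $\delta$-solution $Y$, Markov's inequality gives
$$\mathbb P(\mathcal A_Y)\ge\tfrac{15}{16},\qquad\text{where }\mathcal A_Y=\{\|Y-\phi(Y)\|\le16\delta\}.$$

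**Lemma 4.**

1. *Suppose that $\|\zeta'-\zeta\|\le1/16$ on an event $\mathcal A$ of probability at least $15/16$. Then, for some $i$, both events $\mathcal A\cap\{\pm\zeta'_i\ge1/(4\sqrt k)\}$ have probability at least $1/8$.*
2. *If $\mathbb P(F\le a)\ge1/8$ and $\mathbb P(F\ge a+g)\ge1/8$ with $g>0$, then $\operatorname{Var}F\ge g^2/64$.*

*Proof.* Some $i$ satisfies $\mathbb E[(\zeta'_i-\zeta_i)^2\mathbb 1_{\mathcal A}]\le1/(256k)$. Hence $\mathbb P(\mathcal A,\ |\zeta'_i-\zeta_i|>1/(4\sqrt k))\le1/16$. Since $\mathbb P(\pm\zeta_i\ge1/(2\sqrt k))=1/4$, item 1 follows. For item 2, write $\operatorname{Var}F=\frac12\mathbb E(F-F')^2$ with $F'$ an independent copy. ∎

Item 2, applied to the distance to one of the two sets, gives the last sentence of Theorem 1.

**Proposition 5.**

1. *If $0<\delta\le1$ and $K\le1+\delta/2$, then $\mathcal D\le2\sigma/\delta$.*
2. *If $0<\delta\le2^{-8}\min(1,\sigma\sqrt p)$, there is a $(1,\sigma)$-equation such that every $\delta$-solution gives probability at least $1/8$ to each of two half-spaces at distance at least $2^{-10}\min(1,\sigma/\delta)$.*

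*Proof.* Item 1 is the classical shrinking argument. The map $(1-\delta)\phi$ is $(1-\delta/2)$-Lipschitz. Its fixed point is a $(2\sigma/\delta)$-Lipschitz function of $Z$ and has residual at most $\delta$.

For item 2, set $t=2^8\delta$ and $k=\lceil t^2/\sigma^2\rceil\le p$. Let $\phi(y)=(1-t)y+t\zeta$, with $\zeta$ padded by zeros. On $\mathcal A_Y$ we have $\|Y-\zeta\|\le1/16$. Lemma 4 gives two half-spaces at distance $1/(2\sqrt k)$, and $\sqrt k\le2^9\max(1,\delta/\sigma)$. ∎

Thus $\mathcal D\asymp\min(1,\sigma/\delta)$ for $K=1$ in this range of $\delta$. The lower bound is attained by a linear observation. For such observations, the matching upper bound needs no Lipschitz constant.

**Proposition 6.** *Let $\phi\propto\mathcal E_2(\sigma)$ be any random continuous self-map of $B$. For each $\delta>0$ it has a $\delta$-solution with $Y\in\mathbb E[Y]\pm\mathcal E_2(\sigma/\delta)$.*

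*Proof.* Set $D=\sigma/\delta$ and $\mathcal L(v)=\log\mathbb Ee^{\langle v,y^*(\phi)\rangle}$. Since $\|\nabla\mathcal L\|\le1$, the function $\mathcal L(v)-D^2\|v\|^2/2$ has a maximizer $v_*$, and $D^2v_*=\nabla\mathcal L(v_*)\in B$.

Let $\phi'$ have the law of $\phi$ tilted by $e^{\langle v_*,y^*(\phi)\rangle}$, and put $Y=y^*(\phi')$. Then $\mathbb EY=D^2v_*$, and maximality gives
$$\log\mathbb Ee^{\langle v,Y\rangle}=\mathcal L(v_*+v)-\mathcal L(v_*)\le\langle v,\mathbb EY\rangle+D^2\|v\|^2/2.$$

The relative entropy of the tilt is $D^2\|v_*\|^2-\mathcal L(v_*)\le D^2\|v_*\|^2/2\le1/(2D^2)$. By Bobkov and Götze [8], the hypothesis $\phi\propto\mathcal E_2(\sigma)$ implies the transport inequality $W_1\le\sigma\sqrt{2\,\mathrm{KL}}$. We can therefore couple $\phi'$ with $\phi$ so that
$$\mathbb E\|Y-\phi(Y)\|\le\mathbb E\|\phi'-\phi\|_\infty\le\sigma/D=\delta.\qquad∎$$

## 3. When $K>1$: an equation whose approximate solutions all fluctuate

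### 3.1 A model in Hilbert space

Let $\mathcal H$ be the complex $L^2$ space of the standard Gaussian measure on $\mathbb R^k$, viewed as a real Hilbert space. Put $h(x)=e^{\mathrm i\langle x,\cdot\rangle}$. With $\ell=\|x-x'\|$, we have $\langle h(x),h(x')\rangle=e^{-\ell^2/2}$, and
$$\tfrac34\min(\ell,1)^2\le\|h(x')-h(x)\|^2\le\ell^2,\qquad\|h(x')-h(x)-Dh(x)(x'-x)\|\le\ell^2.\tag{1}$$
The last bound follows from $|e^{\mathrm it}-1-\mathrm it|\le t^2/2$.

Fix $R\ge1$ and let $M=h(RB_k)$. Write $d_M$ for the distance to $M$, and let $T=\{d_M\le1/8\}$.

**Lemma 7.** *For each $v\in T$ there is a unique $\xi(v)\in RB_k$ such that $h(\xi(v))$ is a nearest point of $M$ to $v$. For $v,v'\in T$,*
$$\min(1,\|\xi(v)-\xi(v')\|)\le2\|v-v'\|.\tag{2}$$

*Proof.* Let $h(x)$ and $h(x')$ be nearest points to $v$ and $v'$. They exist by compactness. If $\ell>1$, then $\|v-v'\|\ge\sqrt3/2-1/4>1/2$.

Suppose that $\ell\le1$. Convexity of $RB_k$ gives $\langle v-h(x),Dh(x)(x'-x)\rangle\le0$. By (1), $\langle v-h(x),h(x')-h(x)\rangle\le\ell^2/8$. Adding the symmetric inequality,
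$$\tfrac34\ell^2\le\|h(x)-h(x')\|^2\le\ell\|v-v'\|+\tfrac14\ell^2.$$
This proves (2). Taking $v=v'$ gives uniqueness. ∎

Let $\Sigma$ be the union of the segments joining $h(0)$ to the points of $M$. It lies in the unit ball of $\mathcal H$. In the next statement, no constant depends on $R$.

**Proposition 8.** *There are maps $\Phi_u:\mathcal H\to\Sigma$, for $u\in B_k$, such that:*

1. $\|\Phi_u(v)-\Phi_{u'}(v')\|\le\|u-u'\|+100\|v-v'\|$.
2. *If $\|v-\Phi_u(v)\|<1/24$, then $v\in T$ and $\|u-\xi(v)/R\|\le2\|v-\Phi_u(v)\|$.*

*Proof.* For $x\in RB_k$, define a step towards $Ru$ and a step towards $0$:
$$a_u(x)=(1-1/R)x+u,\qquad b(x)=(1-2/\|x\|)_+\,x,\quad b(0)=0.$$
Both lie in $RB_k$, are within distance 2 of $x$, and are 1-Lipschitz in $x$. Set
$$\Gamma_u(x,\tau)=\begin{cases}h(a_u(x))&0\le\tau\le1,\\ h\big((2-\tau)a_u(x)+(\tau-1)b(x)\big)&1\le\tau\le2,\\ (3-\tau)h(b(x))+(\tau-2)h(0)&2\le\tau\le3,\\ h(0)&\tau\ge3.\end{cases}$$
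This map takes values in $\Sigma$. It is 1-Lipschitz in $u$, 1-Lipschitz in $x$ and 4-Lipschitz in $\tau$. Define
$$\Phi_u(v)=\Gamma_u(\xi(v),24\,d_M(v))\ \text{ for }v\in T,\qquad\Phi_u(v)=h(0)\ \text{ for }v\notin T.$$

*Item 1.* Let $v,v'\in T$. By (2), changing the first argument of $\Gamma_u$ costs at most $\min(2,\|\xi(v)-\xi(v')\|)\le4\|v-v'\|$. Changing the second costs at most $96\|v-v'\|$. If $v\in T$ and $v'\notin T$, then $\Phi_u(v')=\Gamma_u(\xi(v),24d_M(v'))$, and only the second cost appears.

*Item 2.* Put $r=\|v-\Phi_u(v)\|<1/24$. Suppose first that $\Phi_u(v)\notin M$. Then we are in the third case of the definition, and $x=\xi(v)$ has norm greater than 2. Both $b(x)$ and $0$ are at distance at least 2 from $x$, so $\langle\Phi_u(v),h(x)\rangle\le e^{-2}$. But $\langle v,h(x)\rangle\ge7/8$, which forces $r>1/2$.

Hence $\Phi_u(v)\in M$, and $d_M(v)\le r<1/24$. We are therefore in the first case: $\Phi_u(v)=h(a_u(x))$ with $x=\xi(v)$. Applying (2) to $v$ and $\Phi_u(v)$ gives $\|u-x/R\|=\|a_u(x)-x\|\le2r$. ∎

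### 3.2 Back to finite dimension

We use the random projection of Johnson and Lindenstrauss [9] in the regime of large distortion [10]. We also use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends with the same constant.

**Lemma 9.** *Let $\Delta\ge8$ and let $d$ be an integer with $(R\Delta^5)^{16k}\le\Delta^d$. There are a 1-Lipschitz map $V:\mathcal H\to B_d$ and a $\Delta$-Lipschitz map $U:\mathbb R^d\to\mathcal H$ such that $\|U(V(v))-v\|\le1/128$ on $\Sigma$.*

*Proof.* Put $\eta=1/(256\Delta)$. An $\eta/2$-net of $RB_k$ and an $\eta/4$-net of $[0,1]$ give an $\eta$-net of $\Sigma$. Adding the origin, we obtain a set $\mathcal S$ with
$$|\mathcal S|\le(1+4R/\eta)^{k+1}+1\le(6R/\eta)^{2k}\le(R\Delta^5)^{2k}\le\Delta^{d/8}.$$

By Chernoff's bound, each of the events $\{\chi_d^2/d\le1/\Delta\}$ and $\{\chi_d^2/d\ge\Delta\}$ has probability at most $(e/\Delta)^{d/2}\le\Delta^{-d/4}$. Take a Gaussian matrix on the span of $\mathcal S$, apply a union bound over pairs, and rescale. This gives a linear map $j$ into $\mathbb R^d$ with
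$$\Delta^{-1}\|v-v'\|\le\|j(v)-j(v')\|\le\|v-v'\|\qquad(v,v'\in\mathcal S).$$

Since $0\in\mathcal S$, we have $j(\mathcal S)\subset B_d$. Let $V$ be a Kirszbraun extension of $j|_{\mathcal S}$ followed by the projection onto $B_d$. Let $U$ be a Kirszbraun extension of $(j|_{\mathcal S})^{-1}$. Then $U\circ V$ fixes $\mathcal S$, so it moves points of $\Sigma$ by at most $(\Delta+1)\eta\le1/128$. ∎

### 3.3 Proof of Theorem 1

If $\delta\le\sigma$, Proposition 5 already gives the conclusion. Assume that $\delta>\sigma$, and set
$$t_1=2^{10}\delta,\qquad t_2=2^{12}\delta\Delta,\qquad k=\lceil t_1^2/\sigma^2\rceil,\qquad d=p-k,\qquad R=\Delta^{p/(32k)-5}.$$
The hypotheses give $t_1\le1$, $101\Delta t_2\le\varepsilon$ and $p/k\ge2^{-21}m\ge2^{33}$. Hence $d\ge p/2$, $R\ge1$, Lemma 9 applies, and
$$R/\Delta\ge\Delta^{p/(64k)}\ge\Delta^{cm}.\tag{3}$$

**The equation.** On $C=B_k\times B_d$, define the self-map
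$$\phi_0(u,w)=\Big((1-t_1)u+t_1\zeta,\ \ (1-t_2)w+t_2V\big(\Phi_u(U(w))\big)\Big).$$
Its Lipschitz constant in $(u,w)$ is at most $1+101\Delta t_2\le1+\varepsilon$. Its Lipschitz constant in $Z$ is at most $t_1/\sqrt k\le\sigma$.

For $y\in B$, let $(u(y),w(y))$ be the projection of $2y$ onto $C$, and put $\phi(y)=\frac12\phi_0(u(y),w(y))$. This is a $(1+\varepsilon,\sigma)$-equation. Since $2\phi(y)\in C$, the residual of $\phi_0$ at $(u(y),w(y))$ is at most $2\|y-\phi(y)\|$.

**Its approximate solutions.** Let $Y$ be a $\delta$-solution. Write $u=u(Y)$, $w=w(Y)$ and $v=U(w)$. On $\mathcal A_Y$ the residual of $\phi_0$ is at most $32\delta$, so
$$\|u-\zeta\|\le\frac1{32},\qquad\|w-V(\Phi_u(v))\|\le\frac1{128\Delta}.$$
Applying $U$ and Lemma 9 gives $\|v-\Phi_u(v)\|\le1/64$. By Proposition 8, on $\mathcal A_Y$,
$$v\in T\qquad\text{and}\qquad\|\xi(v)/R-\zeta\|\le1/16.$$

By Lemma 4, there is an $i$ such that $Y$ gives probability at least $1/8$ to each of the sets
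$$S_\pm=\{y\in B:\ U(w(y))\in T,\ \ \pm\xi_i(U(w(y)))\ge R/(4\sqrt k)\}.$$
The map $y\mapsto U(w(y))$ is $2\Delta$-Lipschitz. By (2), the distance between $S_+$ and $S_-$ is at least $\frac1{8\Delta}\min(1,R/\sqrt k)$. This is at least $g$, by (3) and $k\le p$. ∎

## 4. For any $K$: existence of a concentrated approximate solution

Fix a $(K,\sigma)$-equation and a number $D>0$. Define
$$r(z,y)=\|Py-\Psi(z,Py)\|,\qquad z\in\mathbb R^N,\ y\in\mathbb R^p.$$
This cost lies in $[0,2]$. It is $\sigma$-Lipschitz in $z$ and $(1+K)$-Lipschitz in $y$. For a probability $\nu$ on $\mathbb R^p$, let $\mathcal T(\nu)$ be the minimum of $\mathbb E\,r(Z,Y)$ over the couplings of $Z$ with $Y\sim\nu$.

Call *potential* a bounded $\sigma$-Lipschitz function $f$ on $\mathbb R^N$ with $\mathbb Ef(Z)=0$. Put $f^*(y)=\inf_z\,(r(z,y)+f(z))$. This function is bounded and $(1+K)$-Lipschitz, and averaging over $Z$ shows that $f^*\le2$. Kantorovich duality [11, Theorem 5.10] reads
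$$\mathcal T(\nu)=\sup_{f\text{ potential}}\int f^*\,d\nu.\tag{4}$$
Indeed, in a dual pair $\psi(y)-f(z)\le r(z,y)$ one may replace $f$ by $\sup_y(\psi(y)-r(\cdot,y))$, then $\psi$ by $f^*$, and finally center $f$. In particular, $\mathcal T$ is weakly lower semicontinuous.

### 4.1 Cutting a measure into concentrated pieces

A *partition* is a finite family $q=(q_a)$ of $C^1$ functions on $\mathbb R^p$ with sum 1, each having a bounded gradient and a positive infimum. Set
$$F_q=\sum_a\frac{\|\nabla q_a\|^2}{q_a},\qquad J_\nu(q)=\sum_a\operatorname{Ent}_\nu(q_a)-\frac{D^2}2\int F_q\,d\nu,\qquad J(\nu)=\sup_qJ_\nu(q),$$
where $\operatorname{Ent}_\nu(g)=\int g\log g\,d\nu-\int g\,d\nu\,\log\int g\,d\nu$. The trivial partition shows that $J\ge0$. As a supremum of weakly continuous functionals, $J$ is weakly lower semicontinuous.

The next lemma is an entropy-increment argument in the spirit of the decompositions of Austin [12] and Eldan [13]. We use it only as a tool and claim no novelty for it.

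**Lemma 10.**

1. *If $J(\nu)=0$ and $Y\sim\nu$, then $PY\propto\mathcal E_2(D)$.*
2. *With $w_a=\int q_a\,d\nu$ and $\nu_a=q_a\nu/w_a$, we have $J_\nu(q)+\sum_aw_aJ(\nu_a)\le J(\nu)$.*
3. *If $\nu=\mu*\mathcal N(0,s^2I_p)$, where $\mu$ is a probability on $B$ and $D^2\ge2s^2>0$, then*
$$J_\nu(q)\le\frac1{2s^2}-\frac{D^2}4\int F_q\,d\nu.$$

*Proof.* *Item 1.* Let $g=e^{\lambda f}$, with $f$ bounded, $C^1$ and 1-Lipschitz. Use the partition $(\tau g,1-\tau g)$, discard the nonnegative term $\operatorname{Ent}_\nu(1-\tau g)$, divide by $\tau$ and let $\tau\to0$. This gives
$$\operatorname{Ent}_\nu(g)\le\frac{D^2}2\int\frac{\|\nabla g\|^2}g\,d\nu\le\frac{\lambda^2D^2}2\int g\,d\nu.$$
Integration in $\lambda$ (Herbst's argument) gives the required bound on the Laplace transform of $f(Y)$. By mollification it holds for all bounded 1-Lipschitz $f$, hence for the 1-Lipschitz functions of $PY$.

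*Item 2.* Given partitions $q^a=(q^a_b)_b$, let $q'=(q_aq^a_b)_{a,b}$. Since $\sum_b\nabla q^a_b=0$, we have $F_{q'}=F_q+\sum_aq_aF_{q^a}$. With the chain rule for entropy, this gives $J_\nu(q')=J_\nu(q)+\sum_aw_aJ_{\nu_a}(q^a)$. Optimize each $q^a$.

*Item 3.* Let $\gamma_x=\mathcal N(x,s^2I_p)$ and $\bar q_a(x)=\int q_a\,d\gamma_x$. Then
$$\sum_a\operatorname{Ent}_\nu(q_a)=\int\sum_a\operatorname{Ent}_{\gamma_x}(q_a)\,d\mu(x)+\int\mathrm{KL}(\bar q(x)\,\|\,w)\,d\mu(x).$$
The Gaussian log-Sobolev inequality bounds the first term by $\frac{s^2}2\int F_q\,d\nu$. Since $w=\int\bar q\,d\mu$, the second term can only increase when $w$ is replaced by $\bar q(0)$. By data processing, $\mathrm{KL}(\bar q(x)\|\bar q(0))\le\mathrm{KL}(\gamma_x\|\gamma_0)\le1/(2s^2)$. ∎

### 4.2 A witness of non-concentration

**Proposition 11.** *Let $s=\delta/(8(1+K)\sqrt p)$ and $D^2\ge2s^2$. Suppose that no $\delta$-solution satisfies $Y\propto\mathcal E_2(D)$. Then there are a partition $q$ and potentials $f_a$ such that*
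$$r(z,y)+\sum_aq_a(y)f_a(z)\ge\frac\delta2\qquad(z\in\mathbb R^N,\ y\in B),\tag{5}$$
*and $F_q\le32/(\delta s^2D^2)$ on $B$.*

*Proof.* Put $\kappa=\delta s^2D^2/16$. Let $\mathcal U\subset C(B)$ be the set of all functions $\sum_aq_af_a^*-\kappa F_q$, where $q$ is a partition and the $f_a$ are potentials. This set is convex, because the concatenation of $\alpha q$ and $(1-\alpha)q'$ is a partition with $F=\alpha F_q+(1-\alpha)F_{q'}$.

*Step 1: for each probability $\mu$ on $B$, some $u\in\mathcal U$ satisfies $\int u\,d\mu\ge5\delta/8$.*

Let $\nu=\mu*\mathcal N(0,s^2I_p)$, and let $m_2$ be its second moment. The set
$$\mathcal K=\Big\{\nu':\ \mathcal T(\nu')\le\delta,\ \int\|y\|^2d\nu'\le16m_2\Big\}$$
is weakly compact. By Lemma 10(1) and our hypothesis, $J$ does not vanish on $\mathcal K$. Hence $J\ge j_0$ on $\mathcal K$ for some finite $j_0>0$.

By Lemma 10(3), $J(\nu)$ is finite. Choose $q$ with $J_\nu(q)\ge\max(0,J(\nu)-j_0/16)$. The same item gives
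$$\int F_q\,d\nu\le\frac2{s^2D^2}.$$
By Lemma 10(2), the pieces $\nu_a$ that lie in $\mathcal K$ have total weight at most $1/16$. By Markov's inequality, so do the pieces with second moment above $16m_2$.

The remaining pieces have total weight at least $7/8$ and satisfy $\mathcal T(\nu_a)>\delta$. For each of them, (4) gives a potential with $\int f_a^*\,d\nu_a\ge\delta$. For the other pieces take $f_a=0$, so that $f_a^*\ge0$. Then
$$\sum_a\int q_af_a^*\,d\nu\ge7\delta/8.$$

Now pass to the smoothed partition $\bar q$. By Cauchy–Schwarz, $F_{\bar q}(x)\le\int F_q\,d\gamma_x$, so $\kappa\int F_{\bar q}\,d\mu\le\delta/8$. Since each $f_a^*$ is $(1+K)$-Lipschitz,
$$\sum_a\int\bar q_af_a^*\,d\mu\ge\frac{7\delta}8-(1+K)s\sqrt p=\frac{3\delta}4.$$
This proves Step 1.

*Step 2: one function works at every point.*

Suppose that $\mathcal U$ misses the open convex set $\{u\in C(B):u>\delta/2\}$. The Hahn–Banach and Riesz theorems give a nonzero measure $\mu$ separating the two sets. It is bounded below on the second set, hence nonnegative. After normalization, $\int u\,d\mu\le\delta/2$ for all $u\in\mathcal U$, contradicting Step 1.

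So $\sum_aq_af_a^*-\kappa F_q>\delta/2$ on $B$ for some $q$ and $(f_a)$. The inequality $f_a^*(y)\le r(z,y)+f_a(z)$ gives (5), and $f_a^*\le2$ gives $F_q\le2/\kappa$. ∎

### 4.3 Brouwer's theorem forbids slowly varying witnesses

The proof below uses the sup-convolution of Lasry and Lions [14] and a first-moment count of Kac–Rice type. Steering a Brownian motion by an adapted drift is a standard way to prove Gaussian inequalities [15]. Here the drift depends on the unknown $y$.

**Proposition 12.** *Let $0<\delta\le1$. If a partition $q$ and potentials $f_a$ satisfy (5), then*
$$\sup_B\sqrt{F_q}>\frac{4p}\delta\,\Lambda^{-16m}.$$

*Proof.* Suppose the contrary. Set
$$L=\frac{4\sigma^2}\delta,\qquad\lambda=\frac{4p}\delta\log\Lambda,\qquad\text{so that }e^{\lambda L}=\Lambda^{16m}.$$

*Step 1: regularization.* Replace $f_a$ by $\sup_{z'}\big(f_a(z')-\frac L2\|\cdot-z'\|^2\big)$. This increases it by at most $\sigma^2/(2L)=\delta/8$. Then mollify with uniform error at most $\delta/16$, and subtract the Gaussian mean.

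The new functions, still denoted $f_a$, are smooth potentials with bounded derivatives of all orders and with $\nabla^2f_a\succeq-LI$. They satisfy (5) with $\delta/4$ in place of $\delta/2$.

*Step 2: a noise that avoids solutions.* Put
$$f_a(t,z)=\mathbb Ef_a(z+\sqrt{1-t}\,Z),\qquad\theta(t,z,y)=\sum_aq_a(y)f_a(t,z).$$
The gradient and Hessian bounds persist at all times. The function $\theta$ solves the backward heat equation in $(t,z)$, and $\theta(0,0,y)=0$.

Take one Brownian motion $W$ in $\mathbb R^N$. For every $y\in\mathbb R^p$, solve pathwise
$$Z_t^y=W_t-\lambda\int_0^t\nabla_z\theta(u,Z_u^y,y)\,du,\qquad0\le t\le1.$$
Itô's formula gives
$$\theta(1,Z_1^y,y)=\int_0^1\langle\nabla_z\theta,dW_t\rangle-\lambda\int_0^1\|\nabla_z\theta\|^2dt.$$
Thus $e^{2\lambda\theta(1,Z_1^y,y)}$ is the final value of an exponential martingale, and has mean 1. For $y\in B$, the inequality $r(Z_1^y,y)\le\delta/8$ forces $\theta(1,Z_1^y,y)\ge\delta/8$. Hence
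$$\mathbb P\big(r(Z_1^y,y)\le\delta/8\big)\le e^{-\lambda\delta/4}=\Lambda^{-p}\qquad(y\in B).\tag{6}$$

*Step 3: this noise depends weakly on $y$.* For each Brownian path, the map $y\mapsto Z_t^y$ is $C^1$. Its Jacobian $A_t$ satisfies $A_0=0$ and
$$\dot A_t=-\lambda\nabla_z^2\theta\,A_t-\lambda\sum_a\nabla f_a(t,Z_t^y)\nabla q_a(y)^T.$$
Since $\nabla_z^2\theta\succeq-LI$, the propagator from time $t$ to time 1 has operator norm at most $e^{\lambda L(1-t)}$. The source term has nuclear norm at most $\lambda\sigma\sum_a\|\nabla q_a\|\le\lambda\sigma\sqrt{F_q}$. For $y\in B$, the nuclear norm of $A_1$ therefore satisfies
$$\sigma\|A_1\|_*\le\frac{\sigma^2}Le^{\lambda L}\sqrt{F_q(y)}\le p.\tag{7}$$

Consider the random Lipschitz map $\chi:\mathbb R^p\to B$ given by $\chi(y)=\Psi(Z_1^{Py},Py)$. At almost every $y$, both $\chi$ and $P$ are differentiable. At such a point put $A=A_1(Py)\,DP(y)$, which also satisfies $\sigma\|A\|_*\le p$.

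For unit vectors $e$ we have $\|D\chi(y)e\|\le K+\sigma\|Ae\|$. Hadamard's inequality in a basis $(e_i)$ of right singular vectors of $A$, followed by the arithmetic–geometric mean inequality, gives
$$|\det(I-D\chi(y))|\le\prod_{i=1}^p(1+K+\sigma\|Ae_i\|)\le(K+2)^p.\tag{8}$$

*Step 4: comparing volumes.* Let $S=\{y\in2B:\ r(Z_1^{Py},Py)\le\delta/8\}$. By (6) and Fubini's theorem,
$$\mathbb E\operatorname{vol}(S)\le(2/\Lambda)^p\operatorname{vol}(B).$$

On the other hand, fix a Brownian path and a vector $w$ with $\|w\|\le\delta/8$. By Brouwer's theorem, $\chi+w$ has a fixed point $y\in2B$. Since $\chi(y)\in B$,
$$r(Z_1^{Py},Py)=\|Py-\chi(y)\|\le\|y-\chi(y)\|\le\delta/8.$$
So $(\mathrm{id}-\chi)(S)$ contains $\frac\delta8B$. The area formula and (8) give, for every path,
$$\operatorname{vol}(S)\ge\Big(\frac\delta{8(K+2)}\Big)^p\operatorname{vol}(B)=(4/\Lambda)^p\operatorname{vol}(B).$$
This contradicts the bound on the expectation. ∎

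### 4.4 Proof of Theorem 2

Take $D=\Lambda^{1+16m}/\sqrt p$, which satisfies $D^2\ge2s^2$. If no $\delta$-solution satisfied $Y\propto\mathcal E_2(D)$, Propositions 11 and 12 would give
$$\frac{\sqrt{32/\delta}}{sD}>\frac{4p}\delta\Lambda^{-16m},\qquad\text{that is,}\qquad D<\frac{8\sqrt2(1+K)}{\sqrt{\delta p}}\Lambda^{16m}.$$
This is impossible, since $8\sqrt2(1+K)/\sqrt\delta\le\Lambda$. ∎

## 5. Application to the regression equation

**Corollary 13.** *Fix $a,b,\gamma,\delta>0$ and let $p\le\gamma n$. Let $X\in\mathcal M_{p,n}$ be a 1-Lipschitz image of a standard Gaussian vector, for the Frobenius norm. Let $\bar X$ be its projection onto the matrices of operator norm at most $a\sqrt n$. Let $f:\mathbb R^n\to\mathbb R^n$ be $b$-Lipschitz, with $\|f\|\le b\sqrt n$ everywhere. Then there is a random vector $\beta$ such that*
$$\mathbb E\big\|\beta-\tfrac1n\bar Xf(\bar X^T\beta)\big\|\le\delta\qquad\text{and}\qquad\beta\propto\mathcal E_2(C/\sqrt n),$$
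*where $C$ depends only on $a,b,\gamma,\delta$.*

*Proof.* In the variable $y=\beta/(ab)$, this is a $(K,\sigma)$-equation with $K=a^2b$ and $\sigma=(1/a+ab)/\sqrt n$. Use the residual $\delta'=\min(1,\delta/(ab))$, for which $m$ is bounded. If $m\le1$, a deterministic vector works. Otherwise $p^{-1/2}\le\sigma/\delta'$, and Theorem 2 applies. ∎

If $\mathbb E\|X\|_{\mathrm{op}}\le(a-1)\sqrt n$, then $\bar X=X$ with probability at least $1-e^{-n/2}$. Neither contractivity nor independence of the columns is needed.

When $f$ acts entrywise, the equation is the stationarity condition of a smooth objective, and a bounded number of gradient steps already provides such a $\beta$. Corollary 13 removes the need for an objective. Theorem 1 limits the general fixed point theorem of [1]; we do not claim that its equation is a regression equation.

## Conclusion

For Gaussian-driven equations on the ball, with $\sigma=n^{-1/2}$, $p\ge n$ large and $\delta$ small, the worst-case loss $\sqrt n\,\mathcal D$ is as follows, until it reaches a power of $n$.

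| Observations | $K=1$ | $K>1$ |
|---|---|---|
| Linear | $\Theta(1/\delta)$ | $\Theta(1/\delta)$ |
| Lipschitz | $\Theta(1/\delta)$ | $\exp\Theta\big(\frac p{n\delta^2}\log\frac1\delta\big)$ |

Theorem 2 is an existence statement and gives no algorithm. Its proof uses the Gaussian representation of $\phi$, and we do not know whether it holds for every $K$-Lipschitz map with $\phi\propto\mathcal E_2(\sigma)$. We also do not know whether an exponential loss can occur for gradient maps.
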